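\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Cube-Root Law for the Guaranteed Capital Increment\\
at Voting with Unknown Groups\\ in a Normal Stochastic Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A society of $n$ participants votes on proposals made up of independent
$N(\mu,\sigma^2)$ capital increments. An egoist votes by the sign of its own
increment, and a group by the sign of its total increment. The voting procedure
sees only the current votes and does not know the groups. It is proved that,
for $\mu=0$ and any such procedure, some single group holds the expected
one-step increment of the total capital to at most
$(\kappa+o(1))\sigma n^{1/3}/\sqrt{2\pi}$, where $\kappa\approx1.289$. With
known groups, the order $\sqrt n$ is attainable. The constant $\kappa$ is
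sharp: it is guaranteed, for all partitions into groups at once, by majority
voting with a random threshold and also by a deterministic monotone procedure.
Weighted majority with a fixed threshold guarantees at most the order
$(n\ln n)^{1/4}$. The sharp constant is also found for
$|\mu|/\sigma=O(n^{-2/3})$.
\end{abstract}

\section{Introduction}

The model of voting in the stochastic environment was proposed in \cite{B}.
Chebotarev \cite{C} calculated the expected capital increments in a society of
egoists and one group under every majority threshold, and noted that even a
small group gains a marked advantage. The threshold that is best for a society
of egoists was found in \cite{CM,Ma}, and the group's claims that are best for
society in \cite{MC}. The work closest to ours is that of Chebotarev and Ivanova
\cite{CI}. They prove asymptotic laws for the group size that is best for its
members and for the range of thresholds that favor the group. They also
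exhibit, for 25 participants, a depression in the gain of the whole society at
intermediate group sizes.

In the theory of voting power, Gelman \cite{G} showed that a bloc can raise its
own power while lowering the average power; see also \cite{GKT}. If the blocs
are known, the expected total utility is maximized by a weighted majority
\cite{BJ,AK}. A voting procedure, however, is usually fixed before the groups
form, and a group need not announce itself.

We ask how far the increments calculated in \cite{C} can be raised, in the
worst case over the group, by changing the threshold or by replacing majority
voting with any other procedure. To our knowledge, neither this value nor its
order has been determined. We show that the depression seen in \cite{CI} occurs
in large societies under every procedure that uses only the current votes. We
find the highest possible level of its bottom and construct procedures that
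reach it. Section~2 contains the lemmas, and Section~3 the bounds and the
constructions.

The model is as follows. A proposal is a vector $(d_1,\ldots,d_n)$ of
independent $N(\mu,\sigma^2)$ increments; we put $D=\sum d_i$. A
\emph{structure} $\Gamma$ is a partition of the participants into groups of
sizes $g_1,g_2,\ldots$. Every group adheres to the following principle of
\cite{C}.

\medskip
\noindent{\bf Principle B.} {\it All members of a group $G$ support the proposal
when $D_G=\sum_{i\in G}d_i$ is positive, and all oppose it otherwise.}
\medskip

A group of size one is an \emph{egoist}. The structure with one group $G$,
possibly empty, and $n-|G|$ egoists is the one studied in \cite{C}; we denote
it simply by $G$.

Let $x\in\{-1,1\}^n$ be the vector of votes and $S=\sum x_i$ the margin. A
\emph{procedure} is any function $\varphi:\{-1,1\}^n\to[0,1]$, where
$\varphi(x)$ is the probability of accepting the proposal. It may depend on
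$n,\mu,\sigma$, but not on $\Gamma$. It is \emph{deterministic} if its values
are 0 and 1, and \emph{monotone} if it is nondecreasing in each $x_i$. The
$\alpha$-majority procedure of \cite{C} accepts when $S>(2\alpha-1)n$. Under a
monotone procedure, Principle~B maximizes the expected total increment of the
group that uses it.

We write $M$ for expectation, $f$ and $F$ for the standard normal density and
distribution function, and $p=F(\mu/\sigma)$, $q=1-p$. Society can obtain
$n\max\{\mu,0\}$ per step with no voting at all, so we measure its gain by
\[
W(\varphi,\Gamma)=\frac{\sqrt{2\pi}}{\sigma}
\Bigl(M\bigl(D\varphi(x)\bigr)-n\max\{\mu,0\}\Bigr).
\]
For $\mu=0$ and $n\to\infty$ the results can be summarized as follows.
\begin{center}
\begin{tabular}{lc}
\hline
Class of procedures & Best value of $\min_G W(\varphi,G)$\\
\hline
simple majority & $\sim(\tfrac12 n\ln n)^{1/4}$\\
$\alpha$-majority, or weighted majority & $\sim(2n\ln n)^{1/4}$\\
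deterministic monotone procedures & $\sim\kappa n^{1/3}$\\
all procedures & $\sim\kappa n^{1/3}$\\
\hline
\end{tabular}
\end{center}
The last two lines are unchanged if the minimum is taken over all structures.

Three devices come from elsewhere. Lemma~\ref{grow} extends to $\mu\ne0$ the
fact that Banzhaf power is additive when two voters merge (see \cite{L}).
Enlarging a coalition one voter at a time is familiar from \cite{KKL}. The
procedure of Lemma~\ref{der} is modeled on the random depth-three circuits of
Ajtai and Linial \cite{AL}, which have a monotone version \cite{Me}, and on
Talagrand's random monotone formulas \cite{T}. The circuits of \cite{AL,Me}
resist one coalition among independent voters, whereas we need to control the
gain under all partitions.

\section{Lemmas on the growing group and the banded procedures}

Throughout, $n\to\infty$, and $\mu$ and $\sigma$ may depend on $n$. We put
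\[
h=n^{2/3},\qquad a_n=\sqrt{\pi/2}\;n^{2/3}|\mu|/\sigma,
\]
and assume that $a_n\to a\in[0,\infty]$. The neutral environment has $a=0$.

In the lemmas and in all proofs we take $\sigma=1$ and $\mu\le0$. The first is a
choice of scale. For the second, replace $d$ by $-d$ and $\varphi(x)$ by
$1-\varphi(-x)$. This reflection changes the sign of $\mu$ and preserves $W$.
It also preserves the classes of monotone, deterministic, and weighted majority
procedures.

For finite $a\ge0$ and $y\ge0$, define
\begin{equation}\label{kappa}
\lambda_a(y)=\exp\Bigl(\tfrac23y^{3/2}-ay\Bigr),\qquad
u_a(y)=\frac1{\lambda_a(y)}\int_0^y\lambda_a(t)\,dt,\qquad
\kappa(a)=\frac1{\max_y u_a(y)},
\end{equation}
and let $\kappa(\infty)=0$.

\begin{lemma}\label{prof}
The function $\kappa$ is continuous on $[0,\infty]$. For finite $a$, the function
$u_a$ increases up to its unique maximum point $y_a=(a+\kappa(a))^2$. Let $\psi$
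be the odd function equal to $\kappa(a)u_a$ on $[0,y_a]$ and to $1$ on
$[y_a,\infty)$. There is $C=C(a)$ such that $\psi'$ is $C$-Lipschitz on
$\mathbb R$, $0\le\psi'\le C$, and
\begin{equation}\label{ode}
\psi'(y)+(\sqrt y-a)\psi(y)\ge\kappa(a),\qquad 1-\psi(y)\le C\psi'(y)
\qquad(y\ge0).
\end{equation}
\end{lemma}

All four lemmas are proved in the Appendix. Numerically,
$\kappa=\kappa(0)\approx1.289$ and $y_0\approx1.66$.

The next lemma is a counterpart of the formulas of \cite{C} for an arbitrary
procedure. Let $v^\pm(G)$ be the probability of acceptance when all members of
$G$ vote $\pm1$ and the others vote as egoists. Let $v_g^\pm$ and $W_g$ be the
averages of $v^\pm(G)$ and $W(\varphi,G)$ over all sets of size $g$. Put
\[
b_g=v_g^+-v_g^-,\qquad P_g=F(\mu\sqrt g),\qquad Q_g=1-P_g.
\]
Then $b_0=0$ and $|b_g|\le1$.

\begin{lemma}\label{grow}
For every procedure and $0\le g<n$,
\begin{equation}\label{rec}
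\begin{split}
W_g={}&-2a_nn^{1/3}(P_gv_g^++Q_gv_g^-)+\sqrt g\,e^{-\mu^2g/2}\,b_g\\
&+nc_g^+(v_{g+1}^+-v_g^+)+nc_g^-(v_g^--v_{g+1}^-),
\end{split}
\end{equation}
where $c_g^+=(1-g/n)e^{-\mu^2/2}P_g/q$ and $c_g^-=(1-g/n)e^{-\mu^2/2}Q_g/p$.
\end{lemma}

For the rest of this section, let $a<\infty$. We call a procedure \emph{banded}
if it is monotone, equals 0 for $S\le0$, and equals 1 for $S\ge y_ah$. The main
example is
\begin{equation}\label{star}
\varphi^*(x)=\max\{\psi(S/h),0\}.
\end{equation}

Given a structure, denote by $M_0$ and $P^0$ the expectation and probability in
the neutral environment. There the group votes $\varepsilon_j$ are independent
symmetric signs, and $S=\sum g_j\varepsilon_j$. Put
\[
Z=D/\sqrt n,\qquad m=M_0|S|,\qquad B_j=2M_0(\varepsilon_j\varphi).
\]
For a monotone procedure, $B_j\ge0$. If it is also deterministic, $B_j$ is the
probability that the $j$th group is pivotal.

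\begin{lemma}\label{band}
{\rm(i)} Uniformly in $\varphi$ and $\Gamma$,
\begin{equation}\label{red}
W(\varphi,\Gamma)=\sqrt{2\pi}\,M_0(D\varphi)-2an^{1/3}M_0(Z^2\varphi)+o(n^{1/3}),
\end{equation}
and
\begin{equation}\label{piv}
\sqrt{2\pi}\,M_0(D\varphi)=\sum_j\sqrt{g_j}\,B_j.
\end{equation}
{\rm(ii)} $m\ge\max g_j$ and $3m^2\ge\sum g_j^2\ge n$.

\noindent{\rm(iii)} There is $K=K(a)$ such that, for large $n$, every banded
procedure has $W(\varphi,\Gamma)\ge\kappa(a)n^{1/3}$ whenever $m>Kh$.
\end{lemma}

The relation \eqref{piv} between gain and pivotality is known; see
\cite[formula (15)]{CI}. We call a structure \emph{moderate} if $m\le Kh$.
By (ii), moderate structures satisfy
\begin{equation}\label{mod}
\sum_j g_j^2\le3K^2n^{4/3}.
\end{equation}

\begin{lemma}\label{der}
There are deterministic banded procedures $\chi$ such that
$W(\chi,\Gamma)=W(\varphi^*,\Gamma)+o(n^{1/3})$ uniformly over all moderate
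structures $\Gamma$.
\end{lemma}

\section{Sharp bounds on the guaranteed increment of capital}

\subsection{The Bound for an Arbitrary Procedure}

If the structure is known and $\mu=0$, one can accept when
$\sum\sqrt{g_j}\varepsilon_j>0$. By \eqref{piv} and Khintchine's inequality, this
gives $W=M_0|\sum\sqrt{g_j}\varepsilon_j|\ge\sqrt{n/3}$. No single procedure
comes near this for all groups.

\begin{theorem}\label{up}
Let $a_n\to a\in[0,\infty]$. Uniformly over all procedures,
\[
\min_G W(\varphi,G)\le(\kappa(a)+o(1))\,n^{1/3}.
\]
For finite $a$, it suffices to take the minimum over $|G|\le y_an^{2/3}$.
\end{theorem}

The exponent has a simple explanation. An egoist who joins the group adds its
influence to that of the group, and the influence of the group cannot exceed 1.
So at some group size below $g$ the egoists together gain only $O(n/g)$, while
the group gains at most $\sqrt g$. These quantities balance at $g=n^{2/3}$.

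\begin{proof}
If $|\mu|\ge n^{-2/5}$, then for every procedure and structure
\begin{equation}\label{triv}
M(D\varphi)\le M\max\{D,0\}\le\sqrt n\,f(\mu\sqrt n)=o(1).
\end{equation}
So let $|\mu|<n^{-2/5}$. Take $a'=a$ if $a$ is finite, and any fixed $a'\ge0$
otherwise. Put $H=\lceil y_{a'}h\rceil$, $\lambda=\lambda_{a'}$, and
$l_g=\lambda(g/h)$.

Uniformly in $g\le H$ we have $\mu\sqrt g=o(1)$. Since $v_g^++v_g^-\ge b_g$, the
first line of \eqref{rec} is at most
\[
n^{1/3}\bigl((\sqrt{g/h}-a')b_g+o(1)\bigr).
\]
Each sequence $c_g^\pm$ is a product of two monotone sequences that equal
$1+o(1)$. Hence $l_g(c_g^\pm-1)$ has maximum modulus and total variation $o(1)$
on $0\le g\le H$. As $0\le v_g^\pm\le1$, summation by parts gives
$\sum_{g<H}l_g(c_g^\pm-1)(v_{g+1}^\pm-v_g^\pm)=o(1)$.

Now use $\lambda'(y)=(\sqrt y-a')\lambda(y)$ and $b_0=0$:
\begin{align*}
\frac1n\sum_{g<H}l_gW_g
&\le\frac1h\sum_{g<H}\lambda'(g/h)\,b_g+\sum_{g<H}l_g(b_{g+1}-b_g)+o(1)\\
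&=l_{H-1}b_H+\sum_{g=1}^{H-1}\Bigl(\frac{\lambda'(g/h)}h-l_g+l_{g-1}\Bigr)b_g+o(1).
\end{align*}
By the uniform continuity of $\lambda'$ on bounded intervals, the terms of the
last sum are uniformly $o(1/h)$. The right-hand side is therefore at most
$\lambda(y_{a'})+o(1)$. On the other hand,
\[
\frac1n\sum_{g<H}l_g=n^{-1/3}\Bigl(\int_0^{y_{a'}}\lambda(t)\,dt+o(1)\Bigr).
\]
By \eqref{kappa}, some $g<H$ has $W_g\le(\kappa(a')+o(1))n^{1/3}$, and some $G$
of size $g$ has $W(\varphi,G)\le W_g$. If $a=\infty$, let $a'\to\infty$.
\end{proof}

\subsection{Procedures Attaining the Bound}

The procedure $\varphi^*$ is the $\alpha$-majority with the random threshold
\[
\alpha=\tfrac12+\tfrac12\,\zeta\,n^{-1/3},
\]
where $\zeta$ is drawn independently of the proposal and has distribution
function $\psi$ on $[0,y_a]$. For $\mu>0$, we let $\varphi^*$ denote the
reflected procedure, in which $\zeta$ is replaced by $-\zeta$.

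\begin{theorem}\label{low}
Let $a_n\to a<\infty$. Then
\[
\min_\Gamma W(\varphi^*,\Gamma)\ge(\kappa(a)-o(1))\,n^{1/3},
\]
the minimum being taken over all partitions. The same bound is attained by a
deterministic monotone procedure.
\end{theorem}

\begin{proof}
By Lemmas~\ref{band}(iii) and~\ref{der}, it suffices to prove the bound for
$\varphi^*$ and moderate structures. All estimates below are uniform over such
structures. Put
\[
Y=S/h,\qquad\Psi=\psi(|Y|),\qquad A=M_0\psi'(Y),\qquad
\Delta=M_0\bigl((Z^2-1)\Psi\bigr).
\]
Since $2\varphi^*=\psi(Y)+\Psi$, the symmetry $d\mapsto-d$ gives
$B_j=M_0(\varepsilon_j\psi(Y))$ and $2M_0(Z^2\varphi^*)=M_0\Psi+\Delta$.

\emph{Comparison with one group of size $|S|$.} As $\Psi$ is a nondecreasing
function of $|S|$, we have $M_0(|S|\Psi)\ge mM_0\Psi$. The Cauchy--Schwarz
inequality then gives
\[
M_0\bigl(\sqrt{|S|}\,\Psi\bigr)\le\sqrt{M_0(|S|\Psi)\,M_0\Psi}
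\le\frac{M_0(|S|\Psi)}{\sqrt m}=\frac1{\sqrt m}\sum_jg_jB_j.
\]
Therefore
\begin{equation}\label{cmp}
\sum_j\sqrt{g_j}\,B_j\ge n^{1/3}M_0\bigl(\sqrt{|Y|}\,\Psi\bigr)
+\sum_j\sqrt{g_j}\,B_j\Bigl(1-\sqrt{g_j/m}\Bigr).
\end{equation}
All terms of the last sum are nonnegative by Lemma~\ref{band}(ii).

\emph{Contribution of the small groups.} Let $g_j\le n^{2/5}$. Then $g_j/m=o(1)$,
because $m\ge\sqrt{n/3}$. With $Y_j=Y-\varepsilon_jg_j/h$, the mean value theorem
gives
\[
B_j=\tfrac12M_0\bigl(\psi(Y_j+g_j/h)-\psi(Y_j-g_j/h)\bigr)
\ge\frac{g_j}h\Bigl(A-\frac{2Cg_j}h\Bigr).
\]
Thus $B_j\ge A'g_j/h$, where $A'=\max\{A-2Cn^{-4/15},0\}=A-o(1)$. The last sum in
\eqref{cmp} is consequently at least $(1-o(1))TA'n^{1/3}$, where
\[
T=\frac1n\sum_{j:\ g_j\le n^{2/5}}g_j^{3/2}.
\]
By \eqref{mod}, the groups larger than $n^{2/5}$ contain $O(n^{14/15})$
participants, so $T\ge1-o(1)$.

By \eqref{ode}, $M_0((\sqrt{|Y|}-a)\Psi)\ge\kappa(a)-A$. Together with
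\eqref{red}, \eqref{piv}, and \eqref{cmp}, this yields
\begin{equation}\label{fin}
n^{-1/3}W(\varphi^*,\Gamma)\ge\kappa(a)+(1-o(1))TA'-A-a\Delta-o(1).
\end{equation}
Here $(1-o(1))TA'\ge A-o(1)$, which finishes the proof for $a=0$.

\emph{The term $a\Delta$.} Suppose first that $T\ge n^{1/16}$. By \eqref{ode},
\[
\Delta=M_0\bigl((1-Z^2)(1-\Psi)\bigr)\le M_0(1-\Psi)\le CA.
\]
For large $n$, we get $(1-o(1))TA'\ge(1+aC)A'\ge A+a\Delta-o(1)$, as required.

Suppose now that $T<n^{1/16}$. The groups with $n^{1/4}<g_j\le n^{2/5}$ contain at
most $Tn^{7/8}$ participants. Hence all groups larger than $n^{1/4}$ together
contain $o(n)$ participants. Let $Y'$ be their contribution to $Y$, and let $Z'$
be the contribution of the remaining groups to $Z$. Then $Y'$ and $Z'$ are
independent, and
\[
M_0(Y-Y')^2\le n^{5/4}/h^2=o(1),\qquad M_0(Z-Z')^2=o(1).
\]
Since $\psi$ is bounded and Lipschitz,
$\Delta=M_0(Z'^2-1)\,M_0\psi(|Y'|)+o(1)=o(1)$. The theorem again follows from
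\eqref{fin}.
\end{proof}

For $a=\infty$, a constant procedure gives $W=0$. Passing to subsequences and
using the continuity of $\kappa$, we conclude that
\[
\max_\varphi\min_\Gamma W(\varphi,\Gamma)=(\kappa(a_n)+o(1))\,n^{1/3}
\]
uniformly in $\mu$ and $\sigma$. This remains true if $\varphi$ is restricted to
deterministic monotone procedures, or $\Gamma$ to one-group structures, or both.

\subsection{Majority Procedures with a Fixed Threshold}

A \emph{weighted majority} procedure accepts when $\sum w_ix_i>t$, where the
weights $w_i\ge0$ and the threshold $t$ are fixed.

\begin{theorem}\label{maj}
Uniformly over $\mu$, $\sigma$, and all weighted majority procedures,
\[
\min_GW(\varphi,G)\le(1+o(1))(2n\ln n)^{1/4}.
\]
For $\mu=0$, this bound is attained by an $\alpha$-majority with a suitable
$\alpha=\frac12+(1-o(1))\sqrt{(\ln n)/(8n)}$, while simple majority has
$\min_GW(\varphi,G)\sim(\frac12n\ln n)^{1/4}$.
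\end{theorem}

\begin{proof}
Fix $0<\delta<1$. By \eqref{triv} we may assume that $|\mu|<n^{-2/5}$, so the mean
vote $\omega=p-q$ of an egoist is $o(1)$. A small perturbation of the weights and
threshold, which leaves the procedure unchanged, lets us assume
$w_1\ge\dots\ge w_n>0$. Write the acceptance condition as
$\sum w_i(x_i-\omega)>t'$, and put
\[
k=\Bigl\lceil(1+\delta)\sqrt{\tfrac12n\ln n}\,\Bigr\rceil,\qquad
s=\sum_{i\le k}w_i,\qquad
\beta=2\exp\Bigl(-\frac{(1-|\omega|)^2k^2}{2n}\Bigr).
\]
For large $n$, $\beta\le n^{-(1+\delta)/4}$. By Hoeffding's inequality, any sum
over egoists with coefficients $0\le\bar w_i\le w$, where $w>0$, satisfies
\begin{equation}\label{hoe}
P\Bigl\{\Bigl|\sum\bar w_i(x_i-\omega)\Bigr|\ge(1-|\omega|)kw\Bigr\}\le\beta.
\end{equation}

If $-(1+\omega)s\le t'\le(1-\omega)s$, take $G=\{1,\ldots,2k\}$. The contribution
of $G$ is at least $t'+(1-\omega)kw_{2k}$ when it votes ``for,'' and at most
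$t'-(1+\omega)kw_{2k}$ when it votes ``against.'' By \eqref{hoe}, the decision
differs from the vote of $G$ with probability at most $\beta$.

If $t'>(1-\omega)s$, take $G=\varnothing$ and $\bar w_i=\min\{w_i,w_k\}$. Then
\[
\sum w_i(x_i-\omega)\le\sum\bar w_i(x_i-\omega)+(1-\omega)(s-kw_k),
\]
so by \eqref{hoe} acceptance has probability at most $\beta$. Likewise, if
$t'<-(1+\omega)s$ and $G=\varnothing$, rejection has probability at most $\beta$.

In each case $P\{\varphi\ne I\}\le\beta$, where $I$ is a constant or the indicator
of $D_G>0$ with $|G|=2k$. By \eqref{cov} in the Appendix,
$M((D-n\mu)I)\le\sqrt{2k}\,f(0)$. Truncating $|D-n\mu|$ at $\sqrt n\ln n$, we
obtain
\[
W(\varphi,G)\le\sqrt{2\pi}\,M\bigl((D-n\mu)\varphi\bigr)
\le\sqrt{2k}+O(\beta\sqrt n\ln n)+o(1)=\sqrt{2k}+o(n^{1/4}).
\]
Under simple majority with $\mu=0$, a group of size $k$ already decides with
probability at least $1-\beta$, and the bound becomes $\sqrt k+o(n^{1/4})$.

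For the lower bounds, let $\mu=0$ and $t=(1-\delta)\sqrt{\frac12n\ln n}$. Accept
when $S>t$, and apply \eqref{piv}. If $g=|G|\ge2t$, the group is pivotal whenever
the margin among the egoists is less than $t$ in modulus. This has probability at
least $1-n/t^2$, so $W\ge(1-o(1))\sqrt{2t}$.

If $g<2t$, an egoist is pivotal when the group (if nonempty) votes ``for'' and the
margin of the other egoists takes its one admissible value in $(t-g-1,t-g+1]$.
This value has modulus at most $t+1$. By the de Moivre--Laplace local theorem,
the event has probability at least $cn^{-1/2}e^{-t^2/(2n)}$ with an absolute
constant $c>0$. Hence $W\ge\frac c2n^{1/2-(1-\delta)^2/4}$, which exceeds
$\sqrt{2t}$ for large $n$.

For simple majority, the same argument with the cases $g\ge t$ and $g<t$ gives
$W\ge(1-o(1))\sqrt t$. It remains to let $\delta\to0$ sufficiently slowly.
\end{proof}

Thus, even in a neutral environment, a slightly qualified majority protects
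society against an unknown group $\sqrt2$ times better than simple majority.
No choice of weights improves on this asymptotically.

\subsection{Ballots with More Than Two Options}

One might hope to escape Theorem~\ref{up} by letting participants report
intensities, or by inviting a group to declare itself in exchange for a suitable
weight. Let each participant have an arbitrary finite set of ballots, and let the
probability of acceptance be any function of the ballots cast. An egoist chooses
a ballot from its own increment, and the group chooses its members' ballots from
their increments. Define $W$ as before.

\begin{theorem}\label{mech}
Suppose that the strategy of each egoist does not depend on $G$. Suppose also
that, for every $G$, the strategies form a Bayesian equilibrium in which each
egoist maximizes its expected increment and the group maximizes its expected
total increment. Then the conclusion of Theorem~\ref{up} holds.
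\end{theorem}

\begin{proof}
Redefine $v^+(G)$ and $v^-(G)$ as the largest and the smallest probability of
acceptance that $G$ can produce against the egoists' strategies. In equilibrium,
almost surely, the group produces $v^+(G)$ when $D_G>0$ and $v^-(G)$ when $D_G<0$.
For the same reason, the probability of acceptance given the increment $d_i$ of
an egoist depends only on the sign of $d_i$. Hence formula \eqref{WG} of the
Appendix remains valid.

The group $G\cup\{i\}$ can cast any ballots available to $G$ and $i$, and the other
egoists behave as before. So the equalities \eqref{merge} become the inequalities
$v^+(G\cup\{i\})-v^+(G)\ge qI_i^+$ and $v^-(G)-v^-(G\cup\{i\})\ge pI_i^-$.
Therefore \eqref{rec} holds with ``$\le$'' in place of ``$=$,'' which is all that
the proof of Theorem~\ref{up} requires.
\end{proof}

The monotone procedures of Theorem~\ref{low}, with Principle~B, satisfy these
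assumptions. The bound is therefore sharp in this wider class as well.

\section{Conclusions}

For normal proposals and groups following Principle~B, the largest gain that can
be guaranteed to society without knowledge of the groups was determined up to
$o(n^{1/3})$. In the neutral environment it has order $n^{1/3}$. This lies
strictly between the order $(n\ln n)^{1/4}$ that the procedures of \cite{C}
guarantee against one group and the order $\sqrt n$ available with known groups.
Against the best procedure, many groups do asymptotically no more harm than one.

The results are asymptotic and concern procedures that treat each proposal
separately. Procedures that learn the structure from earlier votes, and groups
that follow Principle~A of \cite{C}, are not covered. The deterministic optimal
procedure was obtained by random choice, and a simple explicit one remains to be
found.

\appendix
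\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma~\ref{prof}]
The function $u=u_a$ is positive for $y>0$ and satisfies
\[
u(0)=0,\qquad u'=1-(\sqrt y-a)u,\qquad u''=-\frac u{2\sqrt y}-(\sqrt y-a)u'.
\]
The derivative $u'$ has a zero: otherwise $u$ would increase, and the equation
would give $u'\to-\infty$. At every zero of $u'$ we have $u''<0$. So the zero $y_a$
is unique, it is the maximum point, and $\sqrt{y_a}-a=1/u(y_a)=\kappa(a)$.

Since $u=O(y)$ at zero, $u''$ is bounded on $(0,y_a]$. Together with $u'(y_a)=0$,
this shows that $\psi'$ is bounded and Lipschitz. The first inequality in
\eqref{ode} is an equality on $[0,y_a]$, and it reads $\sqrt y-a\ge\kappa(a)$ for
$y\ge y_a$. The ratio $(1-\psi)/\psi'$ is continuous on $[0,y_a)$ and tends to 0 at
$y_a$, because $u''(y_a)<0$. This gives the second inequality.

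Finally, \eqref{kappa} implies $u_a(1)\ge1-e^{-1}$ and $u_a(a^2)\ge a^2$. By the
first bound, $y_a\le(a+2)^2$. Thus, locally in $a$, $1/\kappa(a)$ is the maximum of
a jointly continuous function over a fixed compact interval, and it is
continuous. By the second bound, $\kappa(a)\to0$ as $a\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{grow}]
For $|G|=g$, integration of the normal density gives
\begin{equation}\label{cov}
M\bigl((D_G-g\mu)\,\mathbf 1\{D_G>0\}\bigr)=\sqrt g\,f(\mu\sqrt g).
\end{equation}
For $i\notin G$, condition on the sign $\pm$ of $D_G$, and let $I_i^\pm$ be the
probability of acceptance given $d_i>0$ minus that given $d_i<0$. For
$G=\varnothing$ the conditioning on $D_G$ is omitted. Write
$D=n\mu+(D_G-g\mu)+\sum_{i\notin G}(d_i-\mu)$, and apply \eqref{cov} to the group and
to each egoist:
\begin{equation}\label{WG}
\begin{split}
M(D\varphi)={}&n\mu\bigl(P_gv^+(G)+Q_gv^-(G)\bigr)
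+\sqrt g\,f(\mu\sqrt g)\bigl(v^+(G)-v^-(G)\bigr)\\
&+f(\mu)\sum_{i\notin G}(P_gI_i^++Q_gI_i^-).
\end{split}
\end{equation}
Conditioning on the vote of $i$ gives
\begin{equation}\label{merge}
v^+(G\cup\{i\})-v^+(G)=qI_i^+,\qquad v^-(G)-v^-(G\cup\{i\})=pI_i^-.
\end{equation}
If $G$ is uniform among sets of size $g$ and $i$ is uniform outside $G$, then
$G\cup\{i\}$ is uniform among sets of size $g+1$. Substituting \eqref{merge} in
\eqref{WG}, averaging, and multiplying by $\sqrt{2\pi}$ yields \eqref{rec}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{band}]
(i) The density of the proposal with respect to its neutral distribution is
$\Lambda=\exp(\mu D-n\mu^2/2)$. Since $\mu=O(n^{-2/3})$,
\[
M_0(\Lambda-1-\mu D)^2=e^{n\mu^2}-1-n\mu^2=O(n^{-2/3}).
\]
By the Cauchy--Schwarz inequality,
$M(D\varphi)=M_0(D\varphi)+n\mu M_0(Z^2\varphi)+O(n^{1/6})$. As
$\sqrt{2\pi}\,n\mu=-2a_nn^{1/3}$, this proves \eqref{red}. Formula \eqref{piv}
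follows from $M_0(D\mid x)=\sqrt{2/\pi}\sum\sqrt{g_j}\,\varepsilon_j$.

(ii) We have $m\ge M_0(\varepsilon_jS)=g_j$. H\"older's inequality gives
$(M_0S^2)^3\le m^2M_0S^4$. It remains to use $M_0S^4\le3(M_0S^2)^2$ and
$M_0S^2=\sum g_j^2$.

(iii) For a banded procedure, the symmetry of $S$ gives
\[
\sum g_jB_j=2M_0(S\varphi)\ge M_0\bigl(|S|\,\mathbf 1\{|S|\ge y_ah\}\bigr)\ge m-y_ah.
\]
Since $B_j\ge0$ and $g_j\le m$, we get $\sum\sqrt{g_j}B_j\ge(m-y_ah)/\sqrt m$. If
$m>Kh$, then by (i)
\[
n^{-1/3}W\ge\sqrt K-y_a/\sqrt K-2a-o(1),
\]
which exceeds $\kappa(a)$ for a large enough $K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{der}]
\emph{Construction.} Put
\[
L=n^5,\qquad r=\lceil13\log_2n\rceil,\qquad\nu=\lceil2^r\ln L\rceil,\qquad
\eta=n^{-1/3}\ln^2n.
\]
A \emph{committee} is an $r$-tuple of participants, and a \emph{list} is a
sequence of $\nu$ committees. A list \emph{endorses} $x$ if each of its committees
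contains a participant who votes ``for.'' Choose $\lfloor L\ln n\rfloor$ lists,
all entries being independent and uniform. We write $\mathbf P$ and $\mathbf E$
for probability and expectation over this choice.

Say that $x$ is \emph{in the band} if $0<S<y_ah$. For such $x$, let $\chi(x)=1$
exactly when at least one of the first
\[
R(S)=\bigl\lfloor L\min\{\ln n,\,-\ln(1-\psi(S/h))\}\bigr\rfloor
\]
lists endorses $x$. Outside the band, let $\chi=\varphi^*$. Endorsement is
monotone in $x$ and $R$ is nondecreasing. Hence every choice of lists gives a
deterministic banded procedure.

We use McDiarmid's inequality \cite{Mc}: if a function $U$ of $N$ independent
variables changes by at most $c$ when one variable is replaced, then each of the
events $U-\mathbf EU>s$ and $U-\mathbf EU<-s$, for $s>0$, has probability at most
$\exp(-2s^2/(Nc^2))$.

\emph{Step 1: the mean of $\chi$.} Fix $x$ in the band. The share of votes
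``against'' is $\theta=\frac12+O(n^{-1/3})$, so
$\theta^r=2^{-r}(1+O(n^{-1/3}\ln n))$. A list endorses $x$ with probability
$(1-\theta^r)^\nu=(1+O(\eta))/L$. Hence
\[
\mathbf P\{\chi(x)=0\}=\exp\bigl(-(1+O(\eta))R(S)/L\bigr)=e^{-R(S)/L}+O(\eta),
\]
where we used that $ze^{-z/2}$ is bounded for $z\ge0$. Thus, uniformly in $x$,
\begin{equation}\label{mean}
\mathbf E\chi(x)=\varphi^*(x)+O(\eta).
\end{equation}

\emph{Step 2: each list rarely endorses.} Fix a moderate structure $\Gamma$. Call
a committee \emph{spread} if its entries lie in $r$ different groups. For a list,
put
\[
U=P^0\{x\text{ is in the band, and each spread committee of the list has a vote
``for''}\}.
\]
This bounds the $P^0$-probability that $x$ is in the band and is endorsed by the
list.

Fix $x$ in the band, and condition a random committee on all its entries voting
``against.'' The entries are then independent and uniform among $\theta n$
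participants. By \eqref{mod}, the committee fails to be spread with conditional
probability at most $r^2\sum g_j^2/(\theta n)^2=O(n^{-2/3}\ln^2n)$. So a committee
is spread and unanimously ``against'' with probability
$2^{-r}(1+O(n^{-1/3}\ln n))$. As in Step~1, it follows that $\mathbf EU\le2/L$ for
large $n$.

A fixed spread committee is unanimously ``against'' with $P^0$-probability exactly
$2^{-r}$. Replacing one committee therefore changes $U$ by at most $2^{-r}$, and
for large $n$
\begin{equation}\label{bad}
\mathbf P\{U>3/L\}\le\exp\bigl(-2\cdot4^r/(\nu L^2)\bigr)\le e^{-n^2}.
\end{equation}

\emph{Step 3: concentration of the gain.} Let $X=\sqrt{2\pi}D-2an^{1/3}Z^2$ and
\[
J(\varphi)=M_0\bigl(X\,\mathbf 1\{|X|\le n\}\,\varphi(x)\bigr).
\]
Since $M_0X^2=O(n)$, the truncation changes $M_0(X\varphi)$ by $O(1)$. By
\eqref{red}, $W(\varphi,\Gamma)=J(\varphi)+o(n^{1/3})$ uniformly in $\varphi$ and
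$\Gamma$. By \eqref{mean},
\[
\mathbf EJ(\chi)=J(\varphi^*)+O(\eta\sqrt n).
\]

Define $\chi_\Gamma$ in the same way as $\chi$, except that lists with $U>3/L$ never
endorse. By \eqref{bad}, $\mathbf P\{\chi_\Gamma\ne\chi\}\le e^{-n^2}L\ln n$. As
$|J|\le n$, we also have $\mathbf EJ(\chi_\Gamma)=\mathbf EJ(\chi)+o(1)$. Replacing one
list changes $\chi_\Gamma$ on a set of $P^0$-probability at most $6/L$, so it changes
$J(\chi_\Gamma)$ by at most $6n/L$. Hence
\[
\mathbf P\bigl\{|J(\chi_\Gamma)-\mathbf EJ(\chi_\Gamma)|>1\bigr\}
\le2\exp\Bigl(-\frac{n^3}{18\ln n}\Bigr).
\]

Consequently, outside an event of probability $o(n^{-n})$,
\[
|J(\chi)-J(\varphi^*)|=O(\eta\sqrt n)=O(n^{1/6}\ln^2n),
\]
with all constants independent of $\Gamma$. There are at most $n^n$ structures.
So, with probability tending to 1, a single choice of lists works for all moderate
structures.
\end{proof}

\end{document}
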